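\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\sH}{\mathsf H}
\newcommand{\OL}{\mathcal O_\Lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}

\title{Globally Optimal Piecewise Linear Regression in Polynomial Time via Tangent Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a polynomial-time algorithm for learning a signed sum of max-affine functions, that is, a maxout network with one hidden layer. The number of units, the number of pieces per unit and the signs are arbitrary, and intercepts are allowed. The only structural assumption is that the slope differences within the units are linearly independent, with least singular value $\kappa$. The covariates may be Gaussian or have any known smooth strongly log-concave density on $\R^d$. With $K$ pieces in total, the algorithm reaches error $\epsilon$ from $d\cdot\poly(K,1/\kappa,1/\epsilon)$ noisy observations, although the function can have exponentially many linear regions. For a difference of two max-affine (DoMA) functions whose pieces all have non-negligible probability, it attains the minimax rate $\sigma^2Kd/n$ with no initial estimate, and it is exact in the absence of noise. For such functions, this supplies the global guarantee left open by Kanj and Lee and removes their exponential search. The method estimates the quadratic vector fields tangent to all creases of the function and then locates the creases by linear algebra.
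\end{abstract}

\section{Introduction}
Every continuous piecewise linear function is a difference of two max-affine (DoMA) functions. Kanj and Lee \cite{KL} built a regression method on this parametrization. They analyzed block gradient descent near the ground truth, with a sample size nearly linear in the dimension $d$. To reach that neighborhood, they proposed a spectral estimate of the relevant subspace followed by a search inside it. The correctness of this initialization is a conjecture in their paper, and the search takes time exponential in the number of pieces.

This paper asks whether the whole problem can be solved in polynomial time while the sample size stays linear in $d$. We show that it can whenever the slopes are in general position, in a quantitative sense. This is the typical situation in the regime of \cite{KL}, where there are far fewer pieces than dimensions. The result holds for a signed sum of any number of max-affine functions, also known as a shallow maxout network \cite{Maxout}. Table~\ref{tab} compares it with earlier guarantees.

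\begin{table}[t]
\centering
\caption{Guarantees for models with $K$ affine pieces in total.}\label{tab}
\resizebox{\textwidth}{!}{
\begin{tabular}{lllll}
\toprule
\textbf{Model} & \textbf{Main condition} & \textbf{Covariates} & \textbf{Runtime in $K$} & \textbf{Reference}\\
\midrule
One maximum & separated, balanced pieces & Gaussian & exponential & \cite{GPGR}\\
One maximum & norm $B$, uncoveredness $\Delta$ & Gaussian & $K^{\poly(B/\Delta)}$ & \cite{Zhou}\\
Signed sum, two pieces per unit & independence & Gaussian & polynomial & \cite{ATV}\\
DoMA & initialization conjectured & Gaussian (initialization) & exponential & \cite{KL}\\
Signed sum of arbitrary maxima & independence & Assumption~\ref{ass} & polynomial & \textbf{This paper}\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Connection to Tropical Algebra}
A max-affine function $\max_i\ell_i$ is a tropical polynomial, and its creases form a tropical hypersurface \cite{Maragos}. The creases lie on the hyperplanes $\{\ell_i=\ell_j\}$. If the $\ell_i$ are used as coordinates, these hyperplanes form the braid arrangement. The vector field $\sum_i\ell_i^2\,\partial/\partial\ell_i$ is tangent to all of them, so it is a logarithmic vector field in the sense of Saito \cite{Saito}. A polynomial that vanishes on all creases has degree quadratic in the number of pieces, whereas this field always has degree two. We show that such fields form the kernel of a quadratic form that can be estimated from data.

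\subsection{Relevant Work}
For a single maximum, Ghosh et al.\ \cite{GPGR} combine a spectral step, an exponential search and alternating minimization. Zhou \cite{Zhou} recently obtained time and sample size $(dK/\epsilon)^{\poly(B/\Delta)}$ under Gaussian covariates and noise. There, the slopes satisfy $\|w_i\|\le B$ and $|\ip{w_i}{w_j}|\le\min(\|w_i\|^2,\|w_j\|^2)-\Delta^2$ for $i\ne j$, a condition incomparable with ours. That method uses the fact that a large response is explained by one piece, and it does not treat sums or differences of maxima.

When every unit has two pieces, the model is a ReLU network. Each unit then contributes a rank-one term to every Hermite tensor, and tensor decomposition applies, even in overcomplete settings \cite{ATV}. This structure is lost with three or more pieces. Positive bias-free ReLU networks can be learned without any conditioning assumption \cite{DDWZ,Zheng}. For general piecewise linear models, Chen, Klivans and Meka \cite{CKM} learn bias-free networks in time exponential in their size. Damian, Lee and Bruna \cite{DLB} recover the relevant subspace from $\mathcal O(d)$ samples, with a constant that depends on the function. We know of no earlier algorithm that is polynomial in the number of pieces for a sum or difference of two general maxima.

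Several ingredients are borrowed. Integration by parts against a known density follows \cite{JSA}. The subspace step is the method of principal Hessian directions \cite{Li}, as used in \cite{GPGR,KL}. The final least squares iteration is that of \cite{MB,GPGR}. Our null-space scan resembles MUSIC \cite{Schmidt}, and our construction of cells resembles elimination for conjunctions \cite{Kearns}. Related ideas in other settings are the recovery of an arrangement from its logarithmic bundle \cite{DK}, of hidden coordinates from a Lie algebra \cite{Kayal}, and of a boundary from moments \cite{LP}.

\subsection{Contributions}
Theorem~\ref{thm:net} learns every well-conditioned shallow maxout network in polynomial time, with a sample size linear in $d$. It needs no lower bound on the probability of any piece or crease. Theorem~\ref{thm:doma} gives parameter recovery and the minimax prediction rate for DoMA functions. Proposition~\ref{prop:zero} shows that the conditions of \cite{KL} alone do not support their spectral initialization, because its population matrix can vanish.

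The results have three limitations. Independence restricts $K$ to be of order at most $d$. The covariate density must be known. The degrees of the polynomials are large and have not been optimized.

\subsection{Notation}
We write $[K]=\{1,\dots,K\}$ and $\xi=[x;1]$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $A^+$ is the pseudo-inverse. The covariate law is $\gamma$, and $\|\cdot\|_p$ is the $L^p(\gamma)$ norm. The total mass of a measure $\mu$ is $|\mu|$. Absolute constants are denoted by $c,C,C_0$. Runtime counts real arithmetic operations, with spectral decompositions charged at cubic cost.

\section{Problem statement}
Partition $[K]$ into nonempty \emph{units} $J$ with signs $\omega_J\in\{\pm1\}$. Piece $i$ has parameter $\theta_i=[w_i;b_i]\in\R^{d+1}$ and value $\ell_i(x)=\ip{\theta_i}{\xi}$. A \emph{network} is a function
\begin{equation}\label{eq:model}
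f(x)=\sum_J\omega_J\max_{i\in J}\ell_i(x).
\end{equation}
Real output weights can be absorbed into the $\theta_i$. A DoMA function has two units of opposite signs, with parameters $\beta_1,\dots,\beta_{k_1}$ and $\alpha_1,\dots,\alpha_{k_2}$. We observe $n$ independent copies of $(x,y)$, where $y=f(x)+z$, and we wish to estimate $f$. The units and the signs are unknown.

\section{Tangent Field Regression Algorithm}\label{sec:alg}
We first introduce the geometric objects. The \emph{cell} of $i\in J$ is $\cC_i=\{\ell_i\ge\ell_j\ \forall j\in J\}$. An \emph{edge} is a pair $e=\{i,j\}$ in one unit. Pieces and edges inherit the sign of their unit. After ordering the pair arbitrarily, put
\[
s_e=\|w_i-w_j\|,\qquad h_e=(\ell_i-\ell_j)/s_e=\ip{a_e}{\xi},\qquad \nu_e=\nabla h_e,\qquad H_e=\{h_e=0\}.
\]
The \emph{wall} $\cW_e=\cC_i\cap\cC_j\subset H_e$ carries the measure $\mu_e$, which is surface measure weighted by the covariate density $e^{-U}$. The local affine coefficients of $f$ are
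\[
\Gamma(x)=\sum_i\omega_i\theta_i\mathbf 1_{\cC_i}(x)=[\nabla f;\ f-\ip{x}{\nabla f}]\quad\text{almost everywhere.}
\]

The gradient of $f$ jumps by $\omega_es_e\nu_e$ across $\cW_e$. If $\E[z|x]=0$, integration by parts therefore gives
\begin{equation}\label{eq:stein}
\begin{aligned}
\sH[\psi]:=\sum_e\omega_es_e\nu_e\nu_e^\top\int\psi\,d\mu_e&=\E\big[y\,e^{U}\nabla^2(\psi e^{-U})\big],\\
\E[\psi\nabla f]&=\E\big[y(\psi\nabla U-\nabla\psi)\big].
\end{aligned}
\end{equation}
Here $\psi$ is $C^2$ in the first line and locally Lipschitz in the second, with polynomially bounded derivatives. Thus $\sH[\psi]$ and $\E[\psi\Gamma]$ are expectations of $y$ times known functions. Hats will denote the corresponding sample averages.

Consider vector fields whose entries are polynomials of degree at most two, with the Euclidean norm on their coefficients. Define
\begin{equation}\label{eq:Q}
Q(X,Y)=\sum_{a,b}\sH[X_aY_b]_{ab}=\sum_e\omega_es_e\int\ip{\nu_e}{X}\ip{\nu_e}{Y}\,d\mu_e .
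\end{equation}
Call $X$ \emph{tangent} if $\ip{\nu_e}{X}=0$ on $H_e$ for every $e$. Tangent fields lie in the kernel of $Q$. For a point $u$ and a symmetric matrix $A$, let
\[
\Phi_u(X,A)=\big(AX(u),\ AX'(u)-X'(u)^\top A\big),
\]
where $X'$ is the Jacobian. If $X$ is tangent and $u\in H_e$, then $\Phi_u(X,\nu_e\nu_e^\top)=0$. This condition is linear in $A$, which lets us find the hyperplanes by scanning a single line.

Tangent field regression (TFR) takes $K$, $\kappa$, an accuracy $\epsilon$ and a size parameter $\Lambda$. Its tolerances are
\[
\tau_1=(\epsilon/\Lambda)^{C_0},\qquad \tau_{s+1}=\tau_s^{100}\quad(s=1,\dots,4),
\]
where $C_0$ is a large absolute constant. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Steps 1, 2, 4 and 5 each use a separate quarter of the sample.

\medskip\noindent\textbf{Algorithm 1 (Tangent Field Regression).}
\begin{enumerate}
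\item \emph{Subspace.} Estimate $m_1=\E\nabla f$ and $M_2=\sH[1]$, with $y$ clipped to $[-\tau_5^{-8},\tau_5^{-8}]$. Let $\hat V$ be spanned by $\hat m_1$ and the $\min(K,d)$ eigenvectors of $\hat M_2$ with the largest absolute eigenvalues. Identify $\hat V$ with $\R^r$, where $r\le K+1$. All later points, fields, test functions and derivatives are taken in $\R^r$.
\item \emph{Fields.} Let $\cN$ be spanned by the eigenvectors of $\hat Q$ with eigenvalues in $[-\tau_4,\tau_4]$. Let $(X_p)$ be an orthonormal basis of $\cN$.
\item \emph{Hyperplanes.} Draw independent $u_0,u_1\sim\mathrm{Normal}(0,I_r)$. For each $t\in\tau_4\mathbb Z$ with $|t|\le\Lambda^5$, put $u=u_0+tu_1$ and compute the least singular value
\[
\mathcal D(u)=\min_{A=A^\top,\ \|A\|_F=1}\Big(\sum_p\|\Phi_u(X_p,A)\|^2\Big)^{1/2}.
\]
Among the $t$ with $\mathcal D(u)\le\tau_4^{1/4}$, keep a maximal $\tau_4^{1/8}$-separated set and index it by $e\in\cF$. Let $\hat\nu_e$ be a unit eigenvector of the minimizing $A$ with the largest absolute eigenvalue. Put $\hat h_e(x)=\ip{\hat\nu_e}{x-u}=\ip{\hat a_e}{\xi}$.
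\item \emph{Walls.} Let $(Z_e)$ be the basis dual to $(\hat\nu_e\hat\nu_e^\top)_{e\in\cF}$ in their span, and put $\hat\mu_e[\psi]=\ip{Z_e}{\hat\sH[\psi]}$. Let $\cE=\{e\in\cF:|\hat\mu_e[1]|\ge\tau_1\}$. For $e\in\cE$, put $\hat\omega_e=\operatorname{sign}\hat\mu_e[1]$ and
\[
\mathcal G_e=\big\{g=\pm\hat h_{e'}:\ e'\in\cF\setminus\{e\},\ |\hat\mu_e[\chi(g/\tau_2)]|\le\tau_2^{1/2}\big\}.
\]
\item \emph{Cells.} For $e\in\cE$, let $\psi_e^\pm$ be the positive part of $\min(1,\pm\hat h_e,\min_{g\in\mathcal G_e}g)$. Compute $\hat\Gamma_e^\pm=\hat\E[\psi_e^\pm\Gamma]/\hat\E\psi_e^\pm$ and $\hat\Gamma_0=\hat\E\Gamma$.
\item \emph{Blocks.} Go through $\cF$, adding $e$ to a set $T$ whenever $\hat\nu_e$ is farther than $\tau_3$ from the span of the normals already chosen. Let $\hat A_T$ have columns $\hat a_e$, $e\in T$. Link $e\notin T$ to $e'\in T$ when $|(\hat A_T^+\hat a_e)_{e'}|>\tau_3$. For each resulting class $B\subset\cF$, put $\hat\Pi_B=\hat A_T\operatorname{diag}(\mathbf 1_{B\cap T})\hat A_T^+$. Discard the classes that miss $\cE$. Give each remaining class the sign $\hat\omega_B$ of its edges in $\cE$.
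\item \emph{Output.} Let $\mathcal L_B$ consist of $\hat\omega_B\hat\Pi_B\hat\Gamma_0$ and a maximal $\kappa/4$-separated subset of $\{\hat\omega_B\hat\Pi_B\hat\Gamma_e^\pm:e\in\cE\cap B\}$. Return
\[
\hat f(x)=\Big\langle\Big(I-\sum_B\hat\Pi_B\Big)\hat\Gamma_0,\xi\Big\rangle+\sum_B\hat\omega_B\max_{a\in\mathcal L_B}\ip{a}{\xi}.
\]
\end{enumerate}

\noindent\textbf{Algorithm 2 (DoMA Regression).}
\begin{enumerate}
\item Run Steps 1--6 of TFR on half of the sample with $\epsilon=1$. Let $\hat\Pi_\pm$ be the sum of the $\hat\Pi_B$ of sign $\pm$. Take the initial $\beta_j$ and $\alpha_l$ to be maximal $\kappa/4$-separated subsets of
\[
\{\hat\Pi_+\hat\Gamma_e^\pm+(I-\hat\Pi_+-\hat\Pi_-)\hat\Gamma_0:\hat\omega_e=1\}
\quad\text{and}\quad
\{-\hat\Pi_-\hat\Gamma_e^\pm:\hat\omega_e=-1\}.
\]
If no edge of $\cE$ has the required sign, use $\hat\Gamma_0$ in place of $\hat\Gamma_e^\pm$.
\item A \emph{least squares step} assigns each observation in a fresh batch to its two maximizing pieces under the current parameters. It then refits all parameters in $\R^{d+1}$ by minimum-norm linear least squares. Take $\lceil4\log_2n\rceil$ such steps on equal parts of the third quarter of the sample, and one last step on the final quarter.
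\end{enumerate}

\section{Theoretical Analysis of TFR}
The analysis uses one condition on the covariates and one on the parameters.

\begin{assumption}[Regular covariates]\label{ass}
The vector $x$ has mean zero and density $e^{-U}$, where $U\in C^2(\R^d)$ and $L^{-1}I\preceq\nabla^2U\preceq LI$. The algorithm can evaluate $\nabla U$ and $\nabla^2U$.
\end{assumption}

The standard Gaussian has $L=1$. No symmetry or product structure is assumed.

\begin{definition}\label{def}
Let $\kappa\in(0,1]$. A network is \emph{$\kappa$-independent} if $\|\theta_i\|\le1$ for all $i$ and
\[
\Big\|\sum_ic_iw_i\Big\|\ge\kappa\|c\|\quad\text{whenever}\quad\sum_{i\in J}c_i=0\ \text{ for every unit }J.
\]
\end{definition}

The norm bound only fixes the scale.

\begin{theorem}\label{thm:net}
Suppose that Assumption~\ref{ass} holds, that $f$ is a $\kappa$-independent network with $K$ pieces, and that $\E[z|x]=0$ and $\E z^4\le\sigma^4$. Let $\epsilon,\delta\in(0,1]$ and $\Lambda\ge10KL(1+\sigma)/(\kappa\delta)$. There is an absolute constant $C$ such that if
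\[
n\ge d\,(\Lambda/\epsilon)^C,
\]
then with probability at least $1-\delta$, Algorithm 1 returns a network with at most $3K$ pieces and $\|\hat f-f\|_2\le\epsilon$. Its runtime is at most $nd^2(\Lambda/\epsilon)^C$.
\end{theorem}

The proof is in Appendix~\ref{app:net}. We make three remarks.
\begin{enumerate}
\item The network has $\prod_J|J|$ linear regions, and all of them may have exponentially small probability. The algorithm need not see two observations from the same region.
\item Independence is generic when $d\ge2K$. Add independent $\mathrm{Normal}(0,\varrho^2I/d)$ vectors to arbitrary slopes. With probability $1-\delta$, each slope is then at distance at least $c\varrho\delta/K$ from the span of the others, so the least singular value is at least $c\varrho\delta K^{-3/2}$. After rescaling, the theorem gives smoothed polynomial time for all networks of this size.
\item Some non-degeneracy is necessary. If the continuous learning with errors problem is hard, then general networks with two pieces per unit cannot be learned in polynomial time under Gaussian covariates and small Gaussian noise \cite{LZZ}.
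\end{enumerate}

For DoMA functions, the parameters themselves can be recovered.

\begin{theorem}\label{thm:doma}
Suppose that Assumption~\ref{ass} holds and that $f$ is a $\kappa$-independent DoMA function with $\gamma(\cC_i)\ge\pi_{\min}$ for all $i$. Let $z$ be independent of $x$, with $\E e^{tz}\le e^{\sigma^2t^2/2}$ for all $t$. Put
\[
\Lambda=\frac{20KL(1+\sigma)\log(en)}{\kappa\,\pi_{\min}\,\delta}.
\]
If $n\ge d\Lambda^C$, then Algorithm 2 runs in time $nd^2\Lambda^C$. With probability at least $1-\delta$, it returns a DoMA function of orders $(k_1,k_2)$ with
\begin{equation}\label{eq:rate}
\|\hat f-f\|_2^2\le C\sigma^2\,\frac{Kd+\log(1/\delta)}{n}.
\end{equation}
Up to a common shift and a permutation within each unit, its parameters satisfy $\sum_i\|\hat\theta_i-\theta_i\|^2\le\Lambda^C\sigma^2d/n$. In particular, recovery is exact when $\sigma=0$.
\end{theorem}

The proof is in Appendix~\ref{app:doma}. The constant in \eqref{eq:rate} is absolute, and Appendix~\ref{app:minimax} shows that the rate $\sigma^2Kd/n$ cannot be improved. The condition of \cite{KL} on the overlaps of cells is not needed.

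\section{Spectral Initialization without Independence}
For Gaussian covariates, the initialization of \cite[Algorithm 2]{KL} estimates the span of the slopes from the leading eigenspace of $m_1m_1^\top+M_2$. Their class $\Theta(\kappa,\pi_{\min},r)$ consists of the DoMA functions with three properties. Slopes within a unit are $\kappa$-separated, cells have probability at least $\pi_{\min}$, and cells from different units overlap little. For $k_1=k_2=k$, the last condition reads $\gamma(\cC_j\cap\cC_l)\le k^{-r}\min(\gamma(\cC_j),\gamma(\cC_l))$. Their local theorem requires $r>1/2$.

\begin{proposition}\label{prop:zero}
Let $x$ be standard Gaussian. For every sufficiently large power of two $k$ and every $d\ge k/2$, some DoMA function in $\Theta(\sqrt2,1/k,3/4)$ with $k_1=k_2=k$ has $m_1=0$ and $M_2=0$.
\end{proposition}

The proof is in Appendix~\ref{app:props}. Separation, balance and small overlaps therefore do not prevent the two units from cancelling in these moments. Independence does prevent it, because a single matrix then undoes all the signs in \eqref{eq:stein} (Lemma~\ref{lem:dual}).

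\section{Tropical Consequences}
The population form of the method describes the creases exactly.

\begin{proposition}\label{prop:exact}
Under Assumption~\ref{ass}, let $f$ be $\kappa$-independent for some $\kappa>0$. Then $\ker Q$ is the space of tangent fields. A point $u$ lies in $\bigcup_eH_e$ if and only if some symmetric $A\ne0$ satisfies $\Phi_u(X,A)=0$ for all $X\in\ker Q$.
\end{proposition}

The proof is in Appendix~\ref{app:props}. For Gaussian covariates, the hyperplanes are thus determined by the correlations of $y$ with polynomials of degree at most six, whatever the number of pieces.

By contrast, the partition into units cannot always be recovered from polynomially many observations. The networks
\[
\max(0,\ x_1,\ 2x_1+\kappa x_2-1)\quad\text{and}\quad\max(0,x_1)+\max(0,\ x_1+\kappa x_2-1)
\]
differ only where $x_2>1/\kappa$, although both are $c\kappa$-independent after rescaling. This is why Theorem~\ref{thm:net} is a statement about the function. It is also why TFR returns one unit for each block of the graph of detected walls.

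\section{Conclusion}
Signed sums of max-affine functions with independent slopes can be learned in polynomial time from a sample of size linear in the dimension. For DoMA functions, the resulting estimator is minimax optimal and needs no initial estimate. Our results do not cover networks with many more pieces than dimensions, or unknown covariate densities.

\begin{thebibliography}{99}\small
\bibitem{ATV} P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS, 2021.
\bibitem{BL} H. Brascamp, E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem{Caf} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
\bibitem{CW} A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
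\bibitem{CKM} S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.
\bibitem{DLB} A. Damian, J. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\bibitem{DDWZ} I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
\bibitem{DK} I. Dolgachev, M. Kapranov. Arrangements of hyperplanes and vector bundles on $\mathbb P^n$. \emph{Duke Math. J.} 71, 1993.
\bibitem{GPGR} A. Ghosh, A. Pananjady, A. Guntuboyina, K. Ramchandran. Max-affine regression: parameter estimation for Gaussian designs. \emph{IEEE Trans. Inf. Theory} 68, 2022.
\bibitem{Maxout} I. Goodfellow, D. Warde-Farley, M. Mirza, A. Courville, Y. Bengio. Maxout networks. ICML, 2013.
\bibitem{HKZ} D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, 2012.
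\bibitem{JSA} M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.
\bibitem{KL} H. Kanj, K. Lee. Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions. arXiv:2605.06959.
\bibitem{Kayal} N. Kayal. Affine projections of polynomials. STOC, 2012.
\bibitem{Kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 1998.
\bibitem{LP} J. B. Lasserre, M. Putinar. Algebraic-exponential data recovery from moments. \emph{Discrete Comput. Geom.} 54, 2015.
\bibitem{Li} K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. \emph{J. Amer. Statist. Assoc.} 87, 1992.
\bibitem{LZZ} S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.
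\bibitem{MB} A. Magnani, S. Boyd. Convex piecewise-linear fitting. \emph{Optim. Eng.} 10, 2009.
\bibitem{Maragos} P. Maragos, V. Charisopoulos, E. Theodosis. Tropical geometry and machine learning. \emph{Proc. IEEE} 109, 2021.
\bibitem{Saito} K. Saito. Theory of logarithmic differential forms and logarithmic vector fields. \emph{J. Fac. Sci. Univ. Tokyo} 27, 1980.
\bibitem{Schmidt} R. Schmidt. Multiple emitter location and signal parameter estimation. \emph{IEEE Trans. Antennas Propag.} 34, 1986.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Zheng} Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
\bibitem{Zhou} F. Zhou. Linear regression with self-selection bias in polynomial time. arXiv:2611.17228.
\end{thebibliography}

\appendix
\section{Technical Appendices}
Throughout, $a\lesssim b$ and $a=\OL(b)$ mean $\|a\|\le\Lambda^Cb$, where $C$ is absolute and does not depend on $C_0$. The constant $C_0$ is chosen after all these exponents. Hence $a\lesssim\tau_s^p$ implies $\|a\|\le\tau_s^{p'}$ for each of the finitely many pairs $p>p'$ that occur. The exponent in the sample size is chosen after $C_0$. Coefficient vectors of affine functions are compared in the Euclidean norm.

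\subsection{Proof of Theorem \ref{thm:net}}\label{app:net}
The proof rests on three lemmas, which are proved in Appendices~\ref{app:sub}--\ref{app:cell}.

\begin{lemma}\label{lem:sub}
With probability at least $1-\delta/10$, there is a $\kappa/2$-independent network $f^\circ$ on $\hat V$ with $\|f-f^\circ\|_2\lesssim\tau_5$. It is obtained by deleting pieces of $f$ and projecting the remaining slopes onto $\hat V$.
\end{lemma}

After Step 1, the algorithm estimates $\OL(1)$ scalars of the form $\E[yq(x)]$ or $\E q(x)$. Each $q$ is fixed before its batch is drawn. It involves only the $\hat V$-components of $x$, $\nabla U$ and $\nabla^2U$, so $\|q\|_4\lesssim\tau_2^{-2}$ by Lemma~\ref{lem:reg}(a). Also $\E y^4\lesssim1$. By the Chebyshev and Cauchy--Schwarz inequalities, with probability $1-\delta/10$ every estimate is within
\begin{equation}\label{eq:query}
\OL\big(\tau_2^{-2}(n^{-1/2}+\tau_5)\big)\le\tau_4^3
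\end{equation}
of the population value for $f^\circ$. The cells and walls of $f^\circ$ are cylinders over $\hat V$, and the marginal of $\gamma$ on $\hat V$ is again regular by Lemma~\ref{lem:reg}(b). In the rest of this subsection and in Appendices~\ref{app:hyp} and~\ref{app:cell}, all objects refer to $f^\circ$ and to this marginal on $\R^r$.

\begin{lemma}\label{lem:hyp}
With probability at least $1-\delta/10$ over the line, $\cF$ can be identified with a set of distinct edges that contains every edge with $|\mu_e|\ge\tau_3$. With suitable orientations, $\|\hat a_e-a_e\|\le\tau_3^2$ for all $e\in\cF$.
\end{lemma}

\begin{lemma}\label{lem:cell}
Every edge outside $\cE$ has $|\mu_e|\lesssim\tau_1$. Let $e\in\cE$ and $\psi=\psi_e^\pm$, and let $i$ be the endpoint of $e$ with $\cC_i\subset\{\pm h_e\ge0\}$. Then $\hat\omega_e=\omega_e$ and
\[
\gamma(\cC_i)\ge\tau_2^2,\qquad \E\psi\ge\tau_2^3/6,\qquad \E[\psi\mathbf 1_{\cC_i^c}]\lesssim\tau_3 .
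\]
\end{lemma}

\paragraph{Step 6 finds the blocks of $\cF$.} Two edges of a graph lie in the same \emph{block} if they are equal or lie on a common cycle. Around a cycle, the vectors $\pm s_ea_e$ sum to zero. The normals of a forest are well conditioned by Lemma~\ref{lem:dual}(c). By induction, the distance tested in Step 6 is therefore $\lesssim\tau_3^2$ if $e$ closes a cycle and $\gtrsim1$ otherwise. So $T$ is a spanning forest of $\cF$.

For the same reasons, the entries of $\hat A_T^+\hat a_e$ have size $\gtrsim1$ on the fundamental cycle of $e\notin T$ and $\lesssim\tau_3^2$ elsewhere. Every cycle is a sum modulo two of fundamental cycles, and it has no proper nonempty subgraph with all degrees even. Hence every cycle lies in one class, and the classes are the blocks.

Define $\Pi_B$ like $\hat\Pi_B$, using the true $a_e$. Then $\|\Pi_B\|\lesssim1$ and $\|\hat\Pi_B-\Pi_B\|\lesssim\tau_3^2$, and
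\begin{equation}\label{eq:proj}
\Pi_Ba_e=\mathbf 1\{e\in B\}\,a_e\qquad(e\in\cF).
\end{equation}

\paragraph{Decomposition of $\Gamma$.} By Lemma~\ref{lem:iso}(b), each unit has a main component for the graph $\cF$ and a main component for $\cE$. Let $\Omega_\cF$ and $\Omega_\cE$ be the sets of $x$ at which the maximizer of every unit is unique and lies in the respective main component. Then
\[
\Omega_\cE\subset\Omega_\cF,\qquad \gamma(\Omega_\cF^c)\lesssim\tau_3,\qquad \gamma(\Omega_\cE^c)\lesssim\tau_1.
\]
From now on, $B$ ranges over the blocks that meet $\cE$. The matrix $I-\sum_B\Pi_B$ annihilates $a_e$ for every $e\in\cE$. So $(I-\sum_B\Pi_B)\Gamma$ is constant on $\Omega_\cE$, and this constant is within $\OL(\tau_1)$ of the coefficient vector of the affine term of $\hat f$. Since $f^\circ=\ip{\Gamma}{\xi}$, it remains to show that for each $B$,
\begin{equation}\label{eq:goal}
\omega_B\max_{a\in\mathcal L_B}\ip a\xi=\ip{\Pi_B\Gamma(x)}{\xi}+\OL(\tau_1\|\xi\|)
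\end{equation}
outside a set of measure $\OL(\tau_1)$.

Fix $B$, and let $N$ be the set of endpoints of the edges in $\cE\cap B$. Their cells have measure at least $\tau_2^2$, so $B$ lies in the main $\cF$-component of its unit. Deleting the edges of $B$ splits this component into parts that each contain exactly one vertex of $B$. Call that vertex the \emph{gate} of every vertex in its part. For $x\in\Omega_\cF$, let $c(x)$ be the gate of the maximizer in this unit. By \eqref{eq:proj}, there is a constant vector $t_B$ with
\begin{equation}\label{eq:gate}
\omega_B\Pi_B\Gamma(x)=\theta_{c(x)}+t_B\qquad(x\in\Omega_\cF).
\end{equation}

\paragraph{The list $\mathcal L_B$.} Let $e\in\cE\cap B$, with $\psi$ and $i$ as in Lemma~\ref{lem:cell}. The probability measure $\psi\gamma/\E\psi$ gives mass $1-\OL(\tau_3/\tau_2^3)$ to $\cC_i\cap\Omega_\cF$. By \eqref{eq:query} and \eqref{eq:gate}, the entries of $\mathcal L_B$ are therefore, up to errors $\OL(\tau_1)$,
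\[
\theta_i+t_B\quad(i\in N)\qquad\text{and}\qquad \E[\theta_{c(x)}\mid\Omega_\cE]+t_B .
\]
The separation rule keeps exactly one entry for each $i\in N$.

Let $N'$ be the set of gates of the vertices in the main $\cE$-component of the unit. If $|N'|\ge2$, then $N'\subset N$, because a path in $\cE$ can leave the part with gate $c$ only through an edge of $\cE\cap B$ at $c$. If $N'=\{c\}$, then the last entry above is $\theta_c+t_B$. In both cases,
\[
\max_{a\in\mathcal L_B}\ip a\xi=\max_{i\in N\cup N'}\ell_i(x)+\ip{t_B}\xi+\OL(\tau_1\|\xi\|).
\]
On $\Omega_\cE$ we have $c(x)\in N'$ and $N\cup N'=N\cup\{c(x)\}$. So \eqref{eq:goal} holds there unless $\ell_i(x)>\ell_{c(x)}(x)$ for some $i\in N$.

To bound this event, fix $i\in N$ and a vertex $c\ne i$ of $B$. Apply Lemma~\ref{lem:iso}(a) to the halfspace $D=\{\ell_i>\ell_c\}$ and the set $S$ of vertices with gate $c$. Every edge of $\cF$ that leaves $S$ is incident to $c$. Its wall lies in $\cC_c$ and so misses $D$. All other edges that leave $S$ have $|\mu_e|<\tau_3$. Moreover, $D\setminus\cC_S$ contains the interior of $\cC_i$, which has measure at least $\tau_2^2$. Hence $\gamma(D\cap\cC_S)\lesssim\tau_3$. A union bound over $i$ and $c$ proves \eqref{eq:goal}.

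\paragraph{Conclusion.} We have $|\hat f-f^\circ|\lesssim\tau_1\|\xi\|$ outside a set of measure $\OL(\tau_1)$, and $|\hat f-f^\circ|\lesssim\|\xi\|$ everywhere. Here $\xi\in\R^{r+1}$. By Cauchy--Schwarz and Lemma~\ref{lem:sub}, $\|\hat f-f\|_2\lesssim\tau_1^{1/4}$, so the error is at most $\epsilon$. If block $B$ has $k_B\ge2$ vertices, then $\sum_B(k_B-1)\le K-1$. The number of output pieces is at most $1+\sum_B(k_B+1)\le3K$. Step 1 and the projections onto $\hat V$ cost $\mathcal O(Knd^2)$. The remaining steps cost $n(\Lambda/\epsilon)^C$. \qed

\subsection{Supporting Lemmas for the Proof of Theorem \ref{thm:net}}
Call a law \emph{regular} if its potential satisfies the Hessian bounds of Assumption~\ref{ass}. The following lemmas apply to every centered regular $\gamma$ and every $\kappa/2$-independent network with at most $K$ pieces.

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item[(a)] For unit $u$, the variables $\ip ux$ and $\ip u{\nabla U}$ have sub-Gaussian norm $\lesssim1$. Also $\operatorname{Cov}(x)\succeq I/L$.
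\item[(b)] Marginals on subspaces and conditional laws $\gamma_H$ on hyperplanes are regular. The one-dimensional marginals of a regular law have density at most $\sqrt L$.
\item[(c)] If $\mu$ is a log-concave probability measure and $\deg q\le2$, then $\int_Wq^2d\mu\ge c\,\mu(W)^5\int q^2d\mu$ for every measurable $W$.
\item[(d)] Let the dimension be $r\le K+1$, and let $H$ be a hyperplane at distance $\lesssim1$ from the origin. Then $\E_{\gamma_H}\|x\|^2\lesssim1$. If $\deg q\le2$, $u\in H$ and $\|u\|\lesssim1$, then $|q(u)|+\|\nabla_Hq(u)\|\lesssim\|q\|_{L^2(\gamma_H)}$, where $\nabla_H$ is the tangential gradient.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Caffarelli's contraction theorem \cite{Caf}, a regular law is a $\sqrt L$-Lipschitz image of the standard Gaussian, and so is its conditioning on any convex set of positive measure. Both variables are centered and $L$-Lipschitz, so Gaussian concentration applies. The covariance bound follows from $\E[\ip ux\ip u{\nabla U}]=1$ and $\E\ip u{\nabla U}^2=\E[u^\top\nabla^2Uu]\le L$.

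(b) Restriction preserves the Hessian bounds. A marginal potential has Hessian $\E[\nabla_{11}^2U|x_1]-\operatorname{Cov}(\nabla_1U|x_1)\preceq LI$, and marginals preserve strong log-concavity \cite{BL}. In one dimension, a regular density $p$ with mode $t_0$ satisfies $p(t)\ge p(t_0)e^{-L(t-t_0)^2/2}$. Integrating gives $p(t_0)\le\sqrt L$.

(c) The Carbery--Wright inequality \cite{CW} states that $\mu(|q|\le t\|q\|_{L^2(\mu)})\le Ct^{1/2}$. Take $t=c\,\mu(W)^2$.

(d) A regular law on $\R^r$ with mode $x_*$ satisfies $\E\|x-x_*\|^2\le L\,\E\ip{\nabla U}{x-x_*}=Lr$. So the mode of $\gamma$ has norm $\lesssim1$. By the Hessian bounds, the mode of $\gamma_H$ is within $L\operatorname{dist}(x_*,H)$ of $x_*$. This gives the moment bound. Integration by parts on $H$, once and twice, gives $\|\E_{\gamma_H}\nabla_Hq\|+\|\nabla_H^2q\|\lesssim\|q\|_{L^2(\gamma_H)}$. Together with $|\E_{\gamma_H}q|\le\|q\|_{L^2(\gamma_H)}$, this bounds all Taylor coefficients of $q|_H$ at the mean of $\gamma_H$.
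\end{proof}

Note that $\mu_e$ is the restriction of $p_e\gamma_{H_e}$ to $\cW_e$, where $p_e\le\sqrt L$ is the density of $h_e(x)$ at zero. Also $1\lesssim s_e\le2$ and $\|a_e\|\lesssim1$.

\begin{lemma}\label{lem:dual}
Let $V=\operatorname{span}\{\nu_e\}$. There are $v_1,\dots,v_K\in V$ with $\|v_i\|\lesssim1$ such that $\ip{v_i}{w_j-w_l}=\delta_{ij}-\delta_{il}$ for every edge $\{j,l\}$. They satisfy $\sum_{i\in J}v_i=0$ for every unit, and $\sum_iw_iv_i^\top$ is the orthogonal projection onto $V$. Moreover:
\begin{enumerate}
\item[(a)] The matrix $\Sigma=\sum_i\omega_iv_iw_i^\top$ satisfies $\|\Sigma\|\lesssim1$ and $\nu_e^\top\Sigma=\omega_e\nu_e^\top$.
\item[(b)] $\|\sum_e\lambda_e\nu_e\nu_e^\top\|\gtrsim\max_e|\lambda_e|$. In particular, the sine of the angle between two distinct normals is $\gtrsim1$.
\item[(c)] If $T$ is a forest, then $\|\sum_{e\in T}\lambda_e\nu_e\|\gtrsim\max_{e\in T}|\lambda_e|$.
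\end{enumerate}
\end{lemma}
\begin{proof}
Every vector of $V$ is uniquely $\sum_jc_jw_j$ with zero sum on each unit. Let $v_i\in V$ represent the functional $c_i$. Its norm is at most $2/\kappa$, and the stated identities and (a) follow directly. For (b), let $e=\{i,j\}$ and observe that $v_i^\top(\sum_{e'}\lambda_{e'}\nu_{e'}\nu_{e'}^\top)v_j=-\lambda_e/s_e^2$. For (c), let $S$ be one of the two vertex sets separated by deleting $e$ from its tree. Then $\sum_{i\in S}v_i$ has inner product $\pm1/s_e$ with $\nu_e$ and is orthogonal to the other normals of $T$.
\end{proof}

For a subset $S$ of a unit, let $\cC_S=\bigcup_{i\in S}\cC_i$. Let $\partial S$ be the set of edges with exactly one endpoint in $S$.

\begin{lemma}\label{lem:iso}
\begin{enumerate}
\item[(a)] For every open convex $D$, we have $\min\{\gamma(D\cap\cC_S),\gamma(D\setminus\cC_S)\}\le2\sqrt L\sum_{e\in\partial S}\mu_e(D)$.
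\item[(b)] Let $t\le\Lambda^{-C}$, and let $G$ be a graph containing all edges with $|\mu_e|\ge t$. Then each unit has a unique connected component $S$ of $G$, its \emph{main component}, with $\gamma(\cC_S)\ge1-\OL(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under the standard Gaussian, a set of measure $p$ has boundary measure at least $\frac12\min(p,1-p)$. The contraction theorem transfers this to $\gamma(\cdot|D)$ with a factor $\sqrt L$. The boundary of $\cC_S$ lies in the walls of $\partial S$, which proves (a). Now take $D$ to be the whole space. Every component of measure at most $1/2$ has measure $\lesssim t$, which proves (b).
\end{proof}

\begin{lemma}\label{lem:slab}
Let the dimension be at most $K+1$, and let $t\le\Lambda^{-C}$. For $e'\ne e$, we have $\mu_e(|h_{e'}|\le t)\lesssim t$. Moreover, every $\mathcal A\subset\cW_e$ with $\mu_e(\mathcal A)\ge t^{1/3}$ has a subset $\mathcal A'$ such that both slabs
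\[
\{x_0\pm s\nu_e:\ x_0\in\mathcal A',\ t/3\le s\le t/2\}
\]
have measure at least $t^2$. Each $h_{e'}$ with $e'\ne e$ has the same nonzero sign at $x_0\pm s\nu_e$ as at $x_0$. In particular, the two slabs lie in the cells of the two endpoints of $e$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dual}(b), $h_{e'}$ has slope $\gtrsim1$ along $H_e$. The first claim then follows from Lemma~\ref{lem:reg}(b). Remove from $\mathcal A$ all these strips and all points of norm above $t^{-1/2}$. By Lemma~\ref{lem:reg}(d), the removed mass is $\lesssim t$, so at least $t^{1/3}/2$ remains. The signs are preserved because each $h_{e'}$ is $1$-Lipschitz. Along each segment, $\|\nabla U\|\lesssim t^{-1/2}$, so the density changes by a factor of at most two. Each slab thus has measure at least $t^{4/3}/24\ge t^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sub}}\label{app:sub}
We have $m_1=\E[y\nabla U]$ and $M_2=\E[y(\nabla U\nabla U^\top-\nabla^2U)]$. In every fixed direction, the factors multiplying $y$ have sub-exponential norm $\lesssim1$. Clipping changes $y$ by at most $\tau_5^8y^2$, so the bias is $\lesssim\tau_5^8$. Bernstein's inequality on a $1/4$-net of the sphere \cite{Ver} bounds the sampling error by $\OL(\tau_5^{-8}\sqrt{d/n})$ with probability $1-\delta/10$. Hence
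\[
\|\hat m_1-m_1\|+\|\hat M_2-M_2\|\lesssim\tau_5^8.
\]

Let $P$ be the orthogonal projection onto $\hat V^\perp$. Since $M_2$ has rank at most $K$, Weyl's inequality gives $\|M_2u\|\lesssim\tau_5^8$ for unit $u\in\hat V^\perp$. By Lemma~\ref{lem:dual}(a),
\[
\sum_es_e|\mu_e|\ip{\nu_e}u^2=u^\top M_2\Sigma u\lesssim\tau_5^8 .
\]
So $\|P\nu_e\|\lesssim\tau_5^2$ whenever $|\mu_e|\ge\tau_5^4$.

In each unit, retain only the main component of the graph formed by these edges. The deleted cells have measure $\lesssim\tau_5^4$, so this changes $f$ by $\OL(\tau_5)$ in $L^2$. Choose a retained piece $i_J$ in each unit. Then
\begin{equation}\label{eq:shift}
\|Pw_i-Pw_{i_J}\|\lesssim\tau_5^2\quad\text{for retained }i\in J,\qquad \Big\|\sum_J\omega_JPw_{i_J}\Big\|\lesssim\tau_5^2 .
\end{equation}
The first bound follows by summing along paths. The second follows from the first, from $m_1=\sum_i\omega_i\gamma(\cC_i)w_i$ and from $P\hat m_1=0$. By \eqref{eq:shift}, replacing each retained $w_i$ by $w_i-Pw_i$ changes the network by $\OL(\tau_5^2)$ in $L^2$. It changes the lower bound in Definition~\ref{def} by $\OL(\tau_5^2)$, which is less than $\kappa/2$. \qed

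\subsection{Proof of Lemma \ref{lem:hyp}}\label{app:hyp}
Write $\eta=\tau_4$ and $\zeta=\eta^{1/4}$. By \eqref{eq:query}, $\|\hat Q-Q\|\le\eta^2$. Walls may have arbitrarily small mass, so $Q$ need not have a useful spectral gap. We use only the following two facts.

First, a tangent field $X$ has $\|\hat QX\|\le\eta^2\|X\|$, and hence
\begin{equation}\label{eq:near}
\operatorname{dist}(X,\cN)\le\eta\|X\|.
\end{equation}
Second, a unit field $X\in\cN$ has $\|QX\|\le2\eta$. By Lemma~\ref{lem:dual}(a),
\begin{equation}\label{eq:pos}
\sum_es_e\int\ip{\nu_e}X^2d\mu_e=Q(X,\Sigma X)\lesssim\eta .
\end{equation}

\paragraph{The line.} Put $u(t)=u_0+tu_1$. It meets $H_e$ at $t_e=-h_e(u_0)/\ip{\nu_e}{u_1}$. By Gaussian small-ball bounds and Markov's inequality, with probability $1-\delta/10$,
\begin{equation}\label{eq:line}
\|u_0\|+\|u_1\|\lesssim1,\qquad|\ip{\nu_e}{u_1}|\gtrsim1,\qquad|t_e|\le\Lambda^4,\qquad|t_e-t_{e'}|\gtrsim1\quad(e\ne e').
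\end{equation}
For the last bound, condition on $u_1$. Then $t_e-t_{e'}$ is Gaussian with standard deviation at least $\sin\angle(\nu_e,\nu_{e'})/\|u_1\|\gtrsim1$. Since $h_e(u(t))=\ip{\nu_e}{u_1}(t-t_e)$, at every $t$ we have $|h_e(u(t))|\gtrsim1$ for all edges except possibly one. On the scanned segment, the bilinear map $\Phi_u$ has norm $\lesssim1$ and is $\OL(1)$-Lipschitz in $u$.

\paragraph{Every wall of mass at least $\tau_3$ is detected.} Let $|\mu_e|\ge\tau_3$, let $X\in\cN$ be a unit field, and put $q=\ip{\nu_e}X$. Lemma~\ref{lem:reg}(c) and $p_e\le\sqrt L$ give $\int q^2d\mu_e\gtrsim\tau_3^5\|q\|_{L^2(\gamma_{H_e})}^2$. With \eqref{eq:pos}, this yields $\|q\|_{L^2(\gamma_{H_e})}\lesssim\eta^{1/3}$. Now
\begin{equation}\label{eq:rankone}
\Phi_u(X,\nu_e\nu_e^\top)=\big(q(u)\nu_e,\ \nu_e\nabla q(u)^\top-\nabla q(u)\nu_e^\top\big),
\end{equation}
and the second entry depends only on the part of $\nabla q(u)$ tangent to $H_e$. Lemma~\ref{lem:reg}(d) gives $\mathcal D(u(t_e))\lesssim\eta^{1/3}$. So the grid point nearest to $t_e$ passes the test $\mathcal D\le\zeta$.

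\paragraph{Every detection is a true hyperplane.} Suppose that $u=u(t)$ passes the test with minimizer $A$. By \eqref{eq:near},
\begin{equation}\label{eq:small}
\|\Phi_u(X,A)\|\lesssim\zeta\|X\|\quad\text{for every tangent field }X.
\end{equation}
Put $A_{ij}=v_i^\top Av_j$. We apply \eqref{eq:small} to three families of tangent fields, all of norm $\lesssim1$. Their tangency follows from $\ip{v_i}{w_j-w_l}=\delta_{ij}-\delta_{il}$.

\emph{Constant fields.} A unit vector $v\perp V$ is a tangent field, so $\|Av\|\lesssim\zeta$. The formula for the projection onto $V$ in Lemma~\ref{lem:dual} gives
\[
A=\sum_{i,j}A_{ij}w_iw_j^\top+\OL(\zeta).
\]

\emph{Linear fields.} For a unit $J$, take $X=\sum_{i\in J}\ell_iv_i$. Since $\sum_{i\in J}v_i=0$, we have $X'v_j=\mathbf 1\{j\in J\}v_j$. So for $j\in J$ and $i\notin J$,
\[
A_{ij}=v_i^\top(AX'-X'^\top A)v_j=\OL(\zeta).
\]
The symmetric matrix $(A_{ij})_{i,j\in J}$ has zero row sums. Therefore
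\begin{equation}\label{eq:Adec}
A=\sum_e\lambda_e\nu_e\nu_e^\top+\OL(\zeta),\qquad\text{where }\lambda_e=-s_e^2A_{ij}\text{ for }e=\{i,j\}.
\end{equation}

\emph{Quadratic fields.} Let $e=\{i,j\}\subset J$. If $J$ has a third element $p$, take $X=\frac12\sum_{l\in J}(\ell_l-\ell_p)^2v_l$. Then $X'(u)v_l=(\ell_l-\ell_p)(u)\,v_l$ for $l\in J\setminus\{p\}$, and so
\[
v_i^\top\big(AX'(u)-X'(u)^\top A\big)v_j=A_{ij}\,(\ell_j-\ell_i)(u).
\]
If $J=\{i,j\}$, the linear field above is $X=(\ell_i-\ell_j)v_i$, and $v_j^\top AX(u)=A_{ij}(\ell_i-\ell_j)(u)$. In both cases,
\begin{equation}\label{eq:compl}
|\lambda_eh_e(u)|\lesssim\zeta\quad\text{for every edge }e.
\end{equation}

By \eqref{eq:line} and \eqref{eq:compl}, all the $\lambda_e$ except possibly one are $\OL(\zeta)$. Since $\|A\|_F=1$, \eqref{eq:Adec} shows that there is an exceptional edge $e$, and that $A=\pm\nu_e\nu_e^\top+\OL(\zeta)$. Then \eqref{eq:compl} gives $|h_e(u)|\lesssim\zeta$, so $|t-t_e|\lesssim\zeta$. Eigenvector perturbation gives $\hat\nu=\pm\nu_e+\OL(\zeta)$, and hence $\hat a=\pm a_e+\OL(\zeta)$.

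The accepted grid points thus form clusters of diameter $\lesssim\zeta$ at mutual distance $\gtrsim1$. Step 3 keeps one point of each cluster. Finally, $\zeta=\tau_3^{25}$, which gives the stated accuracy. \qed

\subsection{Proof of Lemma \ref{lem:cell}}\label{app:cell}
Lemmas~\ref{lem:dual}(b) and~\ref{lem:hyp} give $\|Z_e\|\lesssim1$. Edges outside $\cF$ have mass below $\tau_3$. So for the $[0,1]$-valued test functions of Step 4,
\begin{equation}\label{eq:wall}
\hat\mu_e[\psi]=\omega_es_e\int\psi\,d\mu_e+\OL(\tau_3).
\end{equation}
Taking $\psi=1$ proves the claims on signs and on edges outside $\cE$. It also gives $|\mu_e|\ge\tau_1/3$ for $e\in\cE$.

Fix $e\in\cE$. For $g=\pm\hat h_{e'}$, write $g^*=\pm h_{e'}$. By Lemma~\ref{lem:reg}(d), $\int|g-g^*|\,d\mu_e\lesssim\tau_3^2$. The test defining $\mathcal G_e$ has two properties.
\begin{enumerate}
\item[(i)] If $g\in\mathcal G_e$, then $\mu_e(g\le\tau_2)\lesssim\tau_2^{1/2}$ by \eqref{eq:wall}.
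\item[(ii)] If $e'\ne e$ and $g^*\ge0$ on $\cW_e$, then $g\in\mathcal G_e$. Indeed, Lemma~\ref{lem:slab} gives
\[
\mu_e(g\le2\tau_2)\le\mu_e(|g^*|\le3\tau_2)+\mu_e(|g-g^*|>\tau_2)\lesssim\tau_2 .
\]
\end{enumerate}

Let $\mathcal A$ be the part of $\cW_e$ on which $|\hat h_e|\le\tau_2/8$ and $g\ge\tau_2$ for all $g\in\mathcal G_e$. By (i) and Markov's inequality, $\mu_e(\mathcal A)\ge\tau_1/4$. Lemma~\ref{lem:slab} with $t=\tau_2$ gives a slab in $\cC_i$ of measure at least $\tau_2^2$. On this slab, $\pm\hat h_e\ge0.9\tau_2/3-\tau_2/8\ge\tau_2/6$, and $g\ge\tau_2/2$ for all $g\in\mathcal G_e$. This proves the two lower bounds.

For the last claim, let $D=\{\ell_i>\ell_j\text{ for all }\{i,j\}\in\cF\}$. Since $\cW_e\subset\cC_i$, property (ii) shows that the estimate of every constraint of $D$ appears in the minimum defining $\psi$. Outside $D$, one of the true constraints is nonpositive, so $\psi\le\max_{e'\in\cF}|\hat h_{e'}-h_{e'}|$. Hence $\E[\psi\mathbf 1_{D^c}]\lesssim\tau_3^2$.

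Now apply Lemma~\ref{lem:iso}(a) to $D$ and $S=\{i\}$. The walls of the edges of $\cF$ at $i$ miss $D$, and the other walls at $i$ have mass below $\tau_3$. Since $\gamma(D\cap\cC_i)=\gamma(\cC_i)\ge\tau_2^2$, we obtain $\gamma(D\setminus\cC_i)\lesssim\tau_3$. As $\psi\le1$, the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:doma}}\label{app:doma}
Now $1/\pi_{\min}\lesssim1$ and $\log n\lesssim1$. Write $\theta^\star$ for the stacked true parameters. For a stacked $\theta$, let $\phi_\theta(x)$ have blocks $\omega_i\mathbf 1\{x\in\cC_i(\theta)\}\xi$, with ties broken by index. Then $f_\theta=\ip{\phi_\theta}\theta$. A common shift of all $\theta_i$ changes neither $\phi_\theta$ nor $f_\theta$. We therefore take all parameters in $\mathcal S=\{\sum_i\theta_i=0\}$. This space contains every $\phi_\theta(x)$ and has dimension $(K-1)(d+1)$. Put
\[
G_\theta=\E\phi_\theta\phi_\theta^\top,\qquad G=G_{\theta^\star},\qquad R_\theta=f-\ip{\phi_\theta}{\theta^\star},\qquad R'_\theta=f_\theta-\ip{\phi_{\theta^\star}}\theta,
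\]
and write $\|\Delta\|_G^2=\Delta^\top G\Delta$.

\begin{lemma}\label{lem:local}
(a) $\|\Delta\|_G\gtrsim\|\Delta\|$ for all $\Delta\in\mathcal S$. (b) If $\|\theta-\theta^\star\|\le\rho\le1$, then
\[
\gamma(\phi_\theta\ne\phi_{\theta^\star})\lesssim\rho^{1/2},\qquad\|G_\theta-G\|\lesssim\rho^{1/4},\qquad\|R_\theta\|_2+\|R'_\theta\|_2\lesssim\rho^{9/8}.
\]
\end{lemma}
\begin{proof}
(a) Cell probabilities depend only on the marginal on $V$, so Lemma~\ref{lem:slab} applies. Take $t=\Lambda^{-C}$ with $C$ large. Join two pieces from different units when their cells intersect in measure at least $t^2$. We claim that this bipartite graph is connected.

By Lemma~\ref{lem:iso}(b), the edges with $|\mu_e|\ge Kt^{1/3}$ connect each unit. For such an edge $e=\{i,j\}$, some piece $l$ of the other unit has $\mu_e(\cC_l)\ge t^{1/3}$. The two slabs over $\cW_e\cap\cC_l$ lie in $\cC_i\cap\cC_l$ and $\cC_j\cap\cC_l$, so $i$ and $j$ are both joined to $l$. Some pair of cells also intersects in measure at least $K^{-2}$. This proves the claim.

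By Lemma~\ref{lem:reg}(a) and (c), each joined pair $(j,l)$ satisfies
\[
\|\Delta\|_G^2\ge\E[\mathbf 1_{\cC_j\cap\cC_l}\ip{\Delta_j-\Delta_l}\xi^2]\gtrsim\|\Delta_j-\Delta_l\|^2.
\]
Summing along paths and using $\sum_i\Delta_i=0$ gives (a).

(b) Put $\Delta=\theta-\theta^\star$. A maximizer can change only if some edge $\{i,j\}$ has $|\ip{\theta_i^\star-\theta_j^\star}\xi|\le\sqrt\rho$ or $|\ip{\Delta_i-\Delta_j}\xi|\ge\sqrt\rho$. This has probability $\lesssim\sqrt\rho$. Both $R_\theta$ and $R'_\theta$ vanish when no maximizer changes, and both are bounded in absolute value by $\sum_i|\ip{\Delta_i}\xi|$. The other two bounds follow from Cauchy--Schwarz and Lemma~\ref{lem:reg}(a).
\end{proof}

\paragraph{Initialization.} We use the events of Appendix~\ref{app:net}, which hold with probability $1-3\delta/10$. No piece is deleted in Lemma~\ref{lem:sub}, because deleted cells have measure $\lesssim\tau_5^4$. By \eqref{eq:shift}, the parameters of $f^\circ$ are within $\OL(\tau_5^2)$ of $\theta^\star$ up to a common shift. By Lemma~\ref{lem:local}(b), the cells of $f^\circ$ have measure at least $\pi_{\min}/2$. So $\cE$ connects each unit.

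By \eqref{eq:proj}, $\Pi_+$ fixes the parameter differences in the positive unit and annihilates those in the negative unit. The reverse holds for $\Pi_-$. Let $j(x)$ and $l(x)$ be the two maximizers of $f^\circ$. Then there are constant vectors $t_\pm$ with
\[
\Pi_+\Gamma=\beta^\circ_{j(x)}+t_+,\qquad\Pi_-\Gamma=-\alpha^\circ_{l(x)}+t_-,\qquad(I-\Pi_+-\Pi_-)\Gamma=-t_+-t_- .
\]
By Lemma~\ref{lem:cell}, the two lists in Algorithm 2 consist of all the $\beta_j^\circ-t_-$ and all the $\alpha_l^\circ-t_-$, up to errors $\OL(\tau_1)$. The initial estimate therefore has the correct orders, and its error in $\mathcal S$ is $\rho_0\lesssim\tau_1$.

\paragraph{One least squares step.} Let the current error be $\rho\le\Lambda^{-C}$, and let the batch have size $n'\gtrsim n$. The responses satisfy $y=\ip{\phi_\theta}{\theta^\star}+R_\theta+z$. The vector $\phi_\theta$ has sub-Gaussian norm $\lesssim1$. Its empirical second moment $\hat G$ is therefore within $\OL(\sqrt{d/n})$ of $G_\theta$ \cite{Ver}. By Lemma~\ref{lem:local}, $\hat G\succeq G/2$ on $\mathcal S$.

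Let $P$ project onto the column space of the design matrix, and let $\mathbf z$ be the noise vector of the batch. The new estimate $\theta'$ satisfies
\begin{equation}\label{eq:step}
\|\theta'-\theta^\star\|_G^2\le\frac4{n'}\sum_{\text{batch}}R_\theta(x)^2+\frac4{n'}\|P\mathbf z\|^2 .
\end{equation}
By \cite{HKZ}, $\|P\mathbf z\|^2\le C\sigma^2(Kd+\log(1/\delta'))$ with probability $1-\delta'$. We bound the first term by Markov's inequality. Let $T_0=\lceil4\log_2n\rceil\lesssim1$. Give each of these three events failure probability $\delta'=\delta/(20T_0)$ in the first $T_0$ steps, and $\delta'=\delta/20$ in the last step.

\paragraph{Iteration.} Put $\bar\rho=\sigma\sqrt{d/n}$. By \eqref{eq:step} and Lemma~\ref{lem:local}, the errors satisfy $\rho_{t+1}\lesssim\rho_t^{9/8}+\bar\rho$. Both $\rho_0$ and $\bar\rho$ can be made smaller than any fixed negative power of $\Lambda$. By induction, $\rho_{t+1}\le\rho_t/2+\OL(\bar\rho)$, and so $\rho_{T_0}\lesssim n^{-4}+\bar\rho$.

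Consider the last step. If $\bar\rho\ge n^{-4}$, the first term of \eqref{eq:step} is $\OL(\bar\rho^{9/4})$, which is at most $\bar\rho^2$. If $\bar\rho<n^{-4}$, the probability that any observation is wrongly assigned is $\OL(n\cdot n^{-2})$, which is at most $\delta/20$. When no observation is wrongly assigned, the first term is zero. In both cases,
\[
\|\hat\theta-\theta^\star\|_G\le s:=C\sigma\sqrt{(Kd+\log(1/\delta))/n}.
\]
Lemma~\ref{lem:local}(a) gives the parameter bound. Finally, $\hat f-f=\ip{\phi_{\theta^\star}}{\hat\theta-\theta^\star}+R'_{\hat\theta}$ has norm at most $s+\OL(s^{9/8})\le2s$. Each least squares step costs $\mathcal O(nK^2d^2+K^3d^3)$. \qed

\subsection{Minimax Lower Bound}\label{app:minimax}
We give a local version, for prediction error, of the standard Fano argument used in \cite{GPGR,KL}.

\begin{lemma}
In the setting of Theorem~\ref{thm:doma}, let $z\sim\mathrm{Normal}(0,\sigma^2)$. For every estimator, there is a $\theta$ with $\|\theta-\theta^\star\|\lesssim\sigma\sqrt{d/n}$ at which $\|\hat f-f_\theta\|_2^2\ge c\sigma^2Kd/n$ with probability at least $1/2$.
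\end{lemma}
\begin{proof}
Assume $\sigma>0$. Put $p=\dim\mathcal S\ge\max(2,Kd/2)$ and $s^2=c'\sigma^2p/n$. By a volume comparison, the ball $\{\Delta\in\mathcal S:\|\Delta\|_G\le4s\}$ contains $4^p$ points at mutual $G$-distance at least $s$. By Lemma~\ref{lem:local}, the corresponding functions $f_{\theta^\star+\Delta}$ have mutual $L^2$ distances between $s/2$ and $9s$. The Kullback--Leibler divergences between their sample laws are at most $41c'p$. Fano's inequality gives the claim for small $c'$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:zero} and \ref{prop:exact}}\label{app:props}
\begin{proof}[Proof of Proposition \ref{prop:zero}]
Let $m=k/2$, and let $R$ be an orthogonal $m\times m$ Hadamard matrix with entries $\pm m^{-1/2}$. Put
\[
f(x)=\|x_{1:m}\|_\infty-\|Rx_{1:m}\|_\infty .
\]
Each unit has $k$ pieces. Their slopes are $\sqrt2$-separated and their cells have probability $1/k$. Since $f$ is even, $m_1=0$. By symmetry under signed permutations, the first term contributes a multiple of $\operatorname{diag}(I_m,0)$ to $M_2$. By rotation invariance, the second term cancels it. So $M_2=0$.

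Let $t=\sqrt{1.8\log m}$. Each maximum is below $t$ with probability at most $\exp(-m^{0.1-o(1)})$. On $\cC_j\cap\cC_l$, the two maxima equal two fixed standard Gaussian variables with correlation $\pm m^{-1/2}$. Their sum exceeds $2t$ with probability at most $\exp(-t^2/(1+m^{-1/2}))=m^{-1.8+o(1)}$. Hence $\gamma(\cC_j\cap\cC_l)\le k^{-7/4}$ for large $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
By independence, the differences $\ell_i-\ell_p$ within a unit, for fixed $p$, can be prescribed freely. So every wall has nonempty interior in its hyperplane. If $X\in\ker Q$, the identity in \eqref{eq:pos} shows that $\ip{\nu_e}X$ vanishes on $\cW_e$, and hence on $H_e$. The converse is immediate from \eqref{eq:Q}.

If $u\in H_e$, then $A=\nu_e\nu_e^\top$ works by \eqref{eq:rankone}. Conversely, suppose that $A\ne0$ works at $u$. The three families of fields in Appendix~\ref{app:hyp} give \eqref{eq:Adec} and \eqref{eq:compl} with $\zeta=0$. Some $\lambda_e$ is nonzero, so $h_e(u)=0$.
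\end{proof}

\end{document}
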